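# Channel Sizes Required for Structural Completeness of a Square Linear System with Shared Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized multi-channel linear system is "structurally complete" if it has no fixed spectrum for some parameter value. Liu and Morse gave simple tests for this property when every parameter has a rank-one coefficient matrix, and asked how few feedback arcs are needed to attain it. This paper gives two tight lower bounds for that design problem beyond the rank-one class. Both concern square, controllable and observable plants with no zero input column or output row. First, suppose the plant is a nominal system with at most $c$ distinct eigenvalues plus independent rank-one terms. Then the channel size needed in the worst case, over plants of all dimensions, is $c^{(1/2+o(1))c}$. Second, for every fixed $\varepsilon>0$, it is NP-hard to distinguish plants that can be made structurally complete with scalar loops from plants that need a $1-\varepsilon$ fraction of all inputs and outputs in one channel. This holds even if every nonzero entry is a single parameter and no parameter appears more than twice.

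## I. Introduction

Decentralized control of a plant

$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

begins with a division of its inputs and outputs into channels. A controller may connect an output to an input only if the two belong to the same channel. The eigenvalues of $A$ that survive all such static feedback form the "fixed spectrum." Wang and Davison [1] showed that decentralized linear time-invariant stabilization is possible exactly when this spectrum is stable. Its role in spectrum assignment is treated in [2], and a rank test for it is given in [3].

The structural version of the question was introduced in [4], under Lin's assumption [5] that the nonzero entries of $A$, $B$ and $C$ are independent parameters. Liu and Morse [6] allowed the entries to be dependent. For polynomial dependence they obtained one rank condition for each subset of the channels. For "linear parameterizations," in which each parameter has a rank-one coefficient matrix, they showed that only two obstructions occur: a fixed eigenvalue at zero, and a vanishing transfer matrix between complementary sets of channels. In closing, they proposed the problem of finding the fewest feedback arcs that turn a linearly parameterized plant into a structurally complete multi-channel system.

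The closest earlier design results use Lin's assumption and allow any feedback pattern [7], [8]. A joint choice of inputs, outputs and arcs is studied in [9], where the block diagonal version is distinguished as the partitioning or pairing problem. For unrestricted patterns with arc costs, a set cover reduction gives inapproximability that is logarithmic in the state dimension [10]. The unit cost problem is solved for structurally cyclic systems with a dedicated input and output at every state in [11]. Coefficient matrices of higher rank are considered in [12], for the different problem of verifying structural controllability.

The rank-one hypothesis excludes a common situation, namely that two subsystems have the same time constant. This paper determines how much decentralization can be lost in such situations. If the part of a square plant outside the rank-one class has at most $c$ distinct eigenvalues, then, under the nondegeneracy assumptions of Section II, channels of a size depending only on $c$ suffice. That size must grow like $c^{(1/2+o(1))c}$. If $c$ is unrestricted, then even with each parameter appearing at most twice, no polynomial-time method has a worst-case approximation ratio asymptotically better than that of centralized control, unless P = NP. To the best of our knowledge, neither result was previously known, even for plants with constant coefficients. The lower bounds use the ill-conditioned binary matrices of Alon and Vũ [13] and a hardness theorem of Holmerin [14].

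Section II formulates the problem, and Section III introduces the combinatorial constraints used in the constructions. The results are stated in Section IV and proved in Section V.

## II. Problem Formulation

Let (1) have $n$ states, a set $U$ of $m$ inputs, and a set $Y$ of $l$ outputs. Inputs and outputs are together called *terminals*. The plant is *square* if $m=l$. Its coefficients have the form

$$\begin{bmatrix}A&B\\ C&0\end{bmatrix}=\begin{bmatrix}A_0(\theta)&B_0(\theta)\\ C_0(\theta)&0\end{bmatrix}+\sum_{r=1}^{q}g_rp_rh_r. \tag{2}$$

Here $\theta$ and $p$ are vectors of independent real parameters, the $g_r$ are constant columns, and the $h_r$ are constant rows. The first term on the right, called the *nominal part*, is polynomial in $\theta$. The plant has *at most $c$ nominal eigenvalues* if it can be written as (2) so that $A_0(\theta)$ has at most $c$ distinct complex eigenvalues for every $\theta$. Multiplicities are not restricted.

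Three examples indicate the range of this definition.

- A linear parameterization in the sense of [6] has zero nominal part, so $c=1$.
- Any number of identical inverted pendulums, joined by springs of independent stiffnesses, has $c=2$. The nominal matrix repeats one $2\times2$ block, and each spring contributes a rank-one term.
- For a plant with constant coefficients, $c$ is the number of distinct eigenvalues of $A$.

The plant is *admissible* if, for some parameter value, it is controllable and observable, $B$ has no zero column, and $C$ has no zero row.

A *partition* divides the terminals into $k$ nonempty *channels*. Channel $i$ has input set $U_i$ and output set $Y_i$. One of these two sets may be empty, which allows terminals to be left unused. The number of *feedback arcs* is $\sum_i|U_i||Y_i|$. A *pairing* is a partition in which every channel has exactly one input and one output.

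A real $m\times l$ matrix $F$ *conforms* to a partition if $F_{ij}=0$ whenever input $i$ and output $j$ are in different channels. The fixed spectrum is the intersection of the spectra $\sigma(A+BFC)$ over all conforming $F$. The partition is called *complete* if the resulting system is structurally complete, that is, if its fixed spectrum is empty for some parameter value.

Let $\kappa(c)$ be the least number, a priori possibly infinite, with the following property: every admissible square plant with at most $c$ nominal eigenvalues has a complete partition with at most $\kappa(c)$ inputs and at most $\kappa(c)$ outputs in each channel. The problems of interest are to find the growth of $\kappa(c)$, and to determine how well the best complete partition of a given plant can be approximated.

## III. Preliminaries

A prime denotes transposition, and $e_i$ is the $i$th unit column vector. For $I\subset U$ and $J\subset Y$, let $B_I$ consist of the columns of $B$ in $I$, and let $C_J$ consist of the rows of $C$ in $J$. For a set $S$ of channels, let $U(S)$ and $Y(S)$ be its inputs and outputs, and put

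$$M_S(s)=\begin{bmatrix}A-sI_n&B_{U(S)}\\ C_{Y\setminus Y(S)}&0\end{bmatrix}.$$

Let $G(s)=C(sI_n-A)^{-1}B$. Input $i$ *affects* output $j$ if $G_{ji}$ is not identically zero as a function of $s$ and the parameters. The *channel graph* has one vertex per channel. It has an arc from one channel to another if an input of the first affects an output of the second.

A *demand* is a triple $(I,J,d)$ with $I\subset U$, $J\subset Y$, and an integer $1\le d\le\min\{|I|,|J|\}$. A partition *meets* the demand if

$$\sum_{i=1}^k\min\{|I\cap U_i|,\,|J\cap Y_i|\}\ge d. \tag{3}$$

The left side is the largest number of disjoint pairs in $I\times J$ each of which lies within a channel. It is also the largest rank of the $I\times J$ submatrix of a conforming $F$. Two cases will be used.

- If $d=1$, then (3) says that some channel intersects both $I$ and $J$.
- If $d=|I|=|J|$, then (3) says that $|I\cap U_i|=|J\cap Y_i|$ for every channel $i$.

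Finally, let $\chi(\nu)$ be the largest absolute value of an entry of $X^{-1}$, over all nonsingular $\nu\times\nu$ matrices $X$ with entries in $\{0,1\}$.

## IV. Main Results

The first theorem shows that shared diagonal parameters can impose any list of demands. The other two give the consequences for channel size and for computation.

**Theorem 1.** *Let $(I_t,J_t,d_t)$, $t=1,\dots,\tau$, be a nonempty list of demands, and let $\bar d=\max_t d_t$. There is an explicit plant with $\sum_td_t+(\tau+1)\bar d$ states whose complete partitions are exactly those meeting all the demands. It has the following properties.*

*(i) Every entry of $A$, $B$ and $C$ is zero or a single parameter.*

*(ii) The only repeated parameters are $\lambda_1,\dots,\lambda_\tau$. Parameter $\lambda_t$ appears $d_t+\bar d$ times, always on the diagonal of $A$. The plant has at most $\tau+1$ nominal eigenvalues.*

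*(iii) The plant is admissible if some demand has $I_t=U$ and $J_t=Y$.*

*Remark 1.* If every $d_t=1$, no parameter appears more than twice. This already defeats the criterion of [6, Theorem 2]. That criterion requires $A+BFC$ to be generically nonsingular. It also requires, for each $S$, a parameter value at which the controllable space of $S$ is not a proper subspace of the unobservable space of the remaining channels.

Take $m=l=2$ and the demands $(\{1\},\{2\},1)$ and $(U,Y,1)$. The resulting five-state plant is admissible, $A$ is generically nonsingular, and every input affects every output, as (4) and (5) below show. Both pairings therefore pass the criterion. Yet the pairing of input $i$ with output $i$ is not complete.

*Remark 2.* Two appearances per parameter produce every family of complete partitions that an admissible polynomially parameterized plant can have. Given such a plant, call $(I,J)$ *critical* if for every parameter value there is a $\lambda$ with

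$$\operatorname{rank}\begin{bmatrix}A-\lambda I_n&B_{U\setminus I}\\ C_{Y\setminus J}&0\end{bmatrix}<n.$$

Admissibility forces $I$ and $J$ to be nonempty, and enlarging them preserves criticality. By [6, Theorem 1], a partition is incomplete exactly when $(U\setminus U(S),Y(S))$ is critical for some $S$. This happens exactly when it fails a demand $(I,J,1)$ with $(I,J)$ critical: given such a failed demand, take for $S$ the channels intersecting $J$. Theorem 1 now applies to these demands together with $(U,Y,1)$. The list may be exponentially long.

**Theorem 2.** *(i) For every $c\ge1$, every admissible square plant with at most $c$ nominal eigenvalues has a complete partition in which each channel has equally many inputs and outputs, and at most*

$$4^{c+1}(c+3)(c+2)^{1+c/2}$$

*terminals.*

*(ii) For every $c\ge3$, there is an admissible square plant with at most $c$ nominal eigenvalues and $m\ge\chi(c-2)$ inputs whose only complete partition is the one with a single channel. It can be chosen to have the form in Theorem 1. It can also be chosen to have constant coefficients.*

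*Consequently, $\kappa(c)=c^{(1/2+o(1))c}$ as $c\to\infty$.*

*Remark 3.* A partition with at most $\kappa(c)$ outputs per channel has at most $\kappa(c)m$ arcs. The plant in (ii) needs $m^2\ge\chi(c-2)m$ arcs. So the worst-case number of feedback arcs per input, over the same class of plants, is also $c^{(1/2+o(1))c}$.

**Theorem 3.** *Fix $0<\varepsilon<1$. Given an admissible square plant with $m$ inputs, it is NP-hard to distinguish between the following cases.*

*(a) Some pairing is complete.*

*(b) Every complete partition has a channel containing at least $(1-\varepsilon)m$ inputs and at least $(1-\varepsilon)m$ outputs.*

*This holds separately for each of the following classes.*

*(i) Every entry is zero or a single parameter, and no parameter appears more than twice.*

*(ii) The matrices $A$, $B$ and $C$ are constant integer matrices.*

*(iii) Every entry is zero or a single parameter, with no bound on repetitions, and $\det G$ is not identically zero.*

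*Remark 4.* Case (a) needs at most $m$ arcs, and case (b) needs at least $(1-\varepsilon)^2m^2$. Hence the minimum number of arcs is NP-hard to approximate within $(1-\varepsilon)m$, for every fixed $\varepsilon>0$. If every channel is required to have an input and an output, as is customary, then every partition has at least $m$ arcs. The single-channel partition then achieves ratio $m$, so the bound is tight, including its leading constant.

*Remark 5.* In the plants constructed for class (ii), every incomplete partition has a positive fixed eigenvalue. By [1], Theorem 3 for this class remains true with "complete" replaced by "permits decentralized linear time-invariant stabilization."

## V. Analyses

### A. Proof of Theorem 1

Consider the plant

$$\begin{aligned}
\dot a_t&=\lambda_ta_t+E_tu, & a_t&\in\mathbb R^{d_t},\\
\dot z&=Kz+\sum_t(R_ta_t+P_tb_t), & z&\in\mathbb R^{\bar d},\\
\dot b_t&=\lambda_tb_t+Q_tz, & b_t&\in\mathbb R^{\bar d},\\
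y&=\sum_tH_tb_t.
\end{aligned} \tag{4}$$

The matrices $K$, $P_t$ and $Q_t$ are diagonal. The columns of $E_t$ outside $I_t$ are zero, and so are the rows of $H_t$ outside $J_t$. All remaining entries of $K,P_t,Q_t,R_t,E_t,H_t$ are distinct parameters.

The block $b_t$ acts as a tuned absorber: at the frequency $\lambda_t$ it holds $z$ at rest. This creates a coincidence of poles and zeros, a known source of fixed eigenvalues [15]. Two lemmas are needed. The first is a standard perturbation fact.

**Lemma 1.** *Let the rows of $W$ and the columns of $V$ be bases of the left and right eigenspaces of $A$ at $\mu$. If $W\Delta V$ is nonsingular, then $\mu\notin\sigma(A+\epsilon\Delta)$ for all sufficiently small $\epsilon\ne0$.*

**Proof of Lemma 1:** Let $d$ be the dimension of the eigenspaces. Extend $W$ and $V$ to nonsingular matrices that bring $A-\mu I_n$, by left and right multiplication, to $\operatorname{diag}(I_{n-d},0)$. Up to a nonzero constant, $\det(A+\epsilon\Delta-\mu I_n)$ is then $\epsilon^d\det(W\Delta V)+O(\epsilon^{d+1})$. ∎

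The following specialization of (4) will be used several times. Set $\lambda_t=t$, $Q_t=I_{\bar d}$, $P_t=\rho_tI_{\bar d}$ with $\rho_t\ne0$, and $K=\operatorname{diag}(k_1,\dots,k_{\bar d})$, where $I_{\bar d}$ is the identity matrix. Define

$$\psi(s)=s-\sum_t\frac{\rho_t}{s-t},\qquad \widehat B(s)=\sum_t\frac{R_tE_t}{s-t},\qquad \widehat C(s)=\sum_t\frac{H_t}{s-t}.$$

Eliminating the states gives

$$G(s)=\widehat C(s)\,(\psi(s)I_{\bar d}-K)^{-1}\widehat B(s). \tag{5}$$

**Lemma 2.** *Under this specialization, the eigenvalues of $A$ are the following.*

*(i) The numbers $t=1,\dots,\tau$. The eigenspaces at $t$ have dimension $d_t$, and have bases $W,V$ with $WB=E_t$ and $CV=-H_tR_t/\rho_t$.*

*(ii) The solutions $\mu$ of $\psi(\mu)=k_j$, for $j=1,\dots,\bar d$. The eigenspaces at $\mu$ have bases $w_j,v_j$, indexed by those $j$ with $k_j=\psi(\mu)$, such that $w_jB=e_j'\widehat B(\mu)$ and $Cv_j=\widehat C(\mu)e_j$.*

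**Proof of Lemma 2:** The matrix $A$ is block triangular. Its $(z,b)$ block splits by coordinates into $\bar d$ blocks, with characteristic polynomials

$$(\psi(s)-k_j)\prod_t(s-t). \tag{6}$$

None of these vanishes at any $t$, since $\rho_t\neq0$. So $t$ has algebraic multiplicity $d_t$. The coordinates of $a_t$ give $d_t$ left eigenvectors. Right eigenvectors are obtained by choosing $a_t$ freely, setting $b_t=-R_ta_t/\rho_t$, and setting all other blocks to zero. This proves (i).

At a root $\mu$ of (6), an eigenvector on either side is determined by its $z$ block, which must be annihilated by $\psi(\mu)I_{\bar d}-K$. The right eigenvector with $z=e_j$ has $a_t=0$ and $b_t=e_j/(\mu-t)$. The left eigenvector with $z$ block $e_j'$ has $a_t$ block $e_j'R_t/(\mu-t)$ and $b_t$ block $\rho_te_j'/(\mu-t)$. This proves (ii). ∎

**Proof of Theorem 1:** (Necessity) Suppose demand $t$ is not met. Fix any parameter value and any conforming $F$. Then $\operatorname{rank}(E_tFH_t)<d_t$.

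Consider the equation $(A+BFC)x=\lambda_tx$, restricted to vectors with $z=0$ and $b_r=0$ for all $r\ne t$. There are $\bar d+\sum_rd_r$ unknowns. All rows belonging to the $b$ blocks hold automatically. The rows belonging to $a_t$ read $E_tFH_tb_t=0$, and impose fewer than $d_t$ independent conditions. There are only $\bar d+\sum_{r\ne t}d_r$ other rows. Hence a nonzero solution exists, and $\lambda_t$ is a fixed eigenvalue at every parameter value.

(Sufficiency) Suppose every demand is met. Apply Lemma 2 with $\rho_t=1$ and $k_j=j$. On each of the $\tau+1$ real intervals delimited by its poles, $\psi$ increases from $-\infty$ to $+\infty$. So the eigenvalues in Lemma 2(ii) are real and simple. They do not depend on $E_t$, $R_t$ or $H_t$.

Consider the finitely many polynomials

$$\det(E_tFH_tR_t)\quad(1\le t\le\tau),\qquad e_j'\widehat B(\mu)F\widehat C(\mu)e_j\quad(\psi(\mu)=j), \tag{7}$$

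whose variables are the free entries of the $E_t,R_t,H_t$ and of a conforming $F$. None is identically zero:

- For the first kind, use (3) to choose $d_t$ disjoint pairs in $I_t\times J_t$, each within a channel. Let $F$ connect these pairs, and let $E_t$ and $H_tR_t$ select their inputs and outputs. The product is then an identity matrix.
- For the second kind, choose $i\in I_1$ and $o\in J_1$ in one channel. Set $F=e_ie_o'$, $E_1=e_1e_i'$, $R_1=e_je_1'$ and $H_1=e_oe_j'$, with the other $E_t,R_t,H_t$ zero. The value is $(\mu-1)^{-2}$.

Choose a real point at which all the polynomials (7) are nonzero. By Lemmas 1 and 2, $A$ and $A+\epsilon BFC$ have disjoint spectra for small $\epsilon\ne0$. The partition is therefore complete.

Properties (i) and (ii) can be read from (4). For the nominal part, retain only the $\lambda_t$; its eigenvalues are $0,\lambda_1,\dots,\lambda_\tau$.

For (iii), the single-channel partition meets every demand and so is complete. Uncontrollable and unobservable eigenvalues are always fixed, so the plant is controllable and observable at some parameter value. A small perturbation preserves this and makes every parameter nonzero. A demand with $I_t=U$ and $J_t=Y$ then excludes zero columns of $B$ and zero rows of $C$. ∎

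### B. Proof of Theorem 2

Two published results are used.

**Proposition 1** [3]. *For a plant with constant real coefficients and a given partition, $\lambda$ is a fixed eigenvalue if and only if $\operatorname{rank}M_S(\lambda)<n$ for some set $S$ of channels.*

**Proposition 2** [13]. *$\chi(\nu)=\nu^{(1/2+o(1))\nu}$ as $\nu\to\infty$.*

The next lemma confines attention to the nominal eigenvalues. It is a variant, with a constant term, of the sufficiency part of [6, Theorem 2]. Related results for mixed matrices appear in [16]. A direct proof is included.

**Lemma 3.** *Let (2) be admissible, with a constant nominal part. Suppose a partition has a strongly connected channel graph. Suppose also that, for each $\lambda\in\sigma(A_0)$, the determinant $\det(\lambda I_n-A-BFC)$ is a nonzero polynomial in $p$ and the entries of a conforming $F$. Then the partition is complete.*

**Proof of Lemma 3:** The characteristic polynomials of $A$ and $A+BFC$ are monic in $s$. If they are coprime in $\mathbb C[s,p,F]$, their resultant with respect to $s$ is nonzero at some real $(p,F)$, and the partition is complete.

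Suppose instead that they have a common irreducible factor $f$. It does not involve $F$, and it may be taken monic and of positive degree in $s$. For real $p$, every root of $f(\cdot,p)$ is a fixed eigenvalue. If $f$ did not involve $p$, it would equal $s-\lambda$, and setting $p=0$ would give $\lambda\in\sigma(A_0)$. This contradicts the hypothesis. So $f$ involves some $p_r$.

There is a set $S$ for which $f$ divides every $n\times n$ minor of $M_S$. Otherwise, choose for each $S$ a minor not divisible by $f$. The resultant of $f$ and the product of these minors is nonzero at some real $p$. A root of $f(\cdot,p)$ is then a fixed eigenvalue at which every $M_S$ has rank at least $n$, contrary to Proposition 1.

By observability $S$ is nonempty, and by controllability it is not the set of all channels. Strong connectivity gives an input $i$ in $S$ that affects an output $j$ outside $S$. Hence the submatrix

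$$L=\begin{bmatrix}A-sI_n&B_{\{i\}}\\ C_{\{j\}}&0\end{bmatrix}$$

of $M_S$ has a nonzero determinant. Every entry of its adjugate is divisible by $f$. Thus $f^{n+1}$ divides $\det(\operatorname{adj}L)=(\det L)^n$, and so $f^2$ divides $\det L$. But the coefficient matrix of $p_r$ in $L$ has rank at most one, so $\det L$ has degree at most one in $p_r$. This is a contradiction. ∎

The following is a standard estimate for minimal nonnegative solutions of integer equations. Bounds of this kind are used for indecomposable hypergraphs in [17] and [13].

**Lemma 4.** *Suppose a finite multiset of vectors in $\{0,\pm1\}^D$ has sum zero and contains at most $T$ distinct vectors. Then it can be divided into zero-sum multisets, each of size at most $T(D+1)D^{D/2}$.*

**Proof of Lemma 4:** It suffices to bound a minimal nonempty zero-sum multiset. Let $x$ be its vector of multiplicities, and let $V$ have the distinct vectors as columns.

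An extreme ray of the cone $\{x\ge0:Vx=0\}$ is supported on a minimal dependent set of columns. By Cramer's rule and Hadamard's inequality, it has an integer generator with at most $D+1$ nonzero entries, each at most $D^{D/2}$. By Carathéodory's theorem, $x$ is a nonnegative combination of at most $T$ such generators. If a coefficient is at least one, that generator is entrywise at most $x$, and so equals $x$ by minimality. Otherwise all coefficients are less than one. The bound follows in either case. ∎

**Proof of Theorem 2(i):** Fix $\theta$ at a value for which the plant, as a function of $p$, remains admissible. The relation "affects" now refers to this plant. List the eigenvalues of $A_0$ as $\lambda_1,\dots,\lambda_c$, with repetitions if there are fewer than $c$. The proof has three steps.

*Step 1: one balance condition for each nominal eigenvalue.* Work over the field $\mathbb C(p)$, and let $d_t$ be the nullity of $\lambda_tI_n-A$. By controllability, there is a set $I_t$ of $d_t$ inputs whose columns form a basis of a complement of the image of $\lambda_tI_n-A$. By observability, there is a set $J_t$ of $d_t$ outputs such that $C_{J_t}$ is injective on its kernel. These sets are empty if $d_t=0$.

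For every permutation matrix $\Pi$ of order $d_t$, the matrix $\lambda_tI_n-A-B_{I_t}\Pi C_{J_t}$ is nonsingular. Indeed, if $(\lambda_tI_n-A)x=B_{I_t}\Pi C_{J_t}x$, the two sides lie in complementary subspaces and both vanish. Then $C_{J_t}x=0$, and hence $x=0$. Therefore the determinant hypothesis of Lemma 3 holds whenever

$$|I_t\cap U_i|=|J_t\cap Y_i|\quad\text{for all }t\text{ and }i, \tag{8}$$

because a conforming $F$ can then match $J_t$ to $I_t$.

*Step 2: small balanced channels.* Choose a maximal matching of inputs to outputs that they affect. Every input affects some output, since its column is nonzero and the plant is observable. Dually, every output is affected by some input. By maximality, every unmatched input affects a matched output, and every unmatched output is affected by a matched input.

Label each terminal by a vector in $\{0,1\}^{c+2}$. Coordinate $t\le c$ records membership in $I_t$ or $J_t$. Coordinate $c+1$ records whether the terminal is matched. Coordinate $c+2$ is always one.

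Count input labels positively and output labels negatively. The signed labels sum to zero, where the last coordinate uses $m=l$. They take at most $2^{c+2}$ distinct values. Lemma 4 gives a partition into zero-sum channels, each with at most

$$\beta=2^{c+2}(c+3)(c+2)^{1+c/2}$$

terminals. Any partition into zero-sum channels satisfies (8), and each of its channels has equally many inputs and outputs.

*Step 3: strong connectivity.* Form a directed multigraph $\Gamma$ on the channels that contain matched terminals. For each matched pair, draw an arc from the channel of its input to the channel of its output. Coordinate $c+1$ shows that every vertex has equal in-degree and out-degree. So each weak component is strongly connected, and every arc lies on a directed cycle.

Suppose two components contain matched inputs with the same label. Exchange these two inputs between their channels. This preserves all channel sizes and label sums, and it exchanges the tails of two arcs. Deleting an arc on a cycle leaves its component weakly connected, so the exchange unites the two components. A similar exchange, for unrestricted feedback arcs, is used in [11, Lemma 1].

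Repeat while possible. Every component contains a matched input, and matched inputs have at most $2^c$ labels. So at most $2^c$ components remain. Choose one channel from each and merge the chosen channels. Now $\Gamma$ is strongly connected, every channel still has sum zero, and no channel has more than $2^c\beta$ terminals.

A channel outside $\Gamma$ contains an unmatched input and an unmatched output. By Step 2, the channel graph has an arc from it into $\Gamma$ and an arc from $\Gamma$ into it. The channel graph is thus strongly connected, and Lemma 3 applies. ∎

**Proof of Theorem 2(ii):** Put $\nu=c-2$. Choose a nonsingular binary matrix $X$ with columns $\xi_1,\dots,\xi_\nu$ such that column $j$ of $X^{-1}$ has an entry of absolute value $\chi(\nu)$. Put $\xi_0=e_j$. The integer solutions of

$$\sum_{i=0}^{\nu}w_i\xi_i=0 \tag{9}$$

are the integer multiples of one vector $w$, with $w_0\ne0$. Since $(w_1,\dots,w_\nu)'=-w_0X^{-1}e_j$, some $|w_i|$ is at least $\chi(\nu)$.

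Create $|w_i|$ terminals of *kind* $i$. They are inputs if $w_i>0$ and outputs if $w_i<0$. Add *neutral* terminals to the smaller side until both sides have the same size $m$. Then $m\ge\chi(\nu)$.

For $t=1,\dots,\nu$, let $I_t$ and $J_t$ be the inputs and outputs of those kinds $i$ for which $\xi_i$ has a one in position $t$. Equation (9) gives $|I_t|=|J_t|$. Impose the demand $(I_t,J_t,|I_t|)$ whenever these sets are nonempty, and also impose $(U,Y,m)$. There are $\tau\le c-1$ demands. Theorem 1 gives an admissible plant with at most $c$ nominal eigenvalues.

Take a partition meeting these demands, and a channel containing a terminal that is not neutral. Count the terminals of each kind in this channel, with outputs counted negatively. By (3), the counts form a nonzero integer solution of (9). Each count lies between $0$ and the corresponding $w_i$, so this solution is $w$. The channel therefore contains all terminals that are not neutral. The last demand forces it to have equally many inputs and outputs, so it contains the neutral terminals too.

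It remains to obtain constant coefficients. Define $\rho_0,\dots,\rho_\tau$ by the partial fraction expansion

$$\frac{s^{\tau+1}}{\prod_t(s-t)}=s-\rho_0-\sum_t\frac{\rho_t}{s-t}.$$

Here $\rho_1,\dots,\rho_\tau$ are nonzero. Use these numbers in Lemma 2, with every $k_j=\rho_0$. Each polynomial (6) becomes $s^{\tau+1}$, so $\sigma(A)=\{0,1,\dots,\tau\}$ has at most $c$ elements.

By Lemma 2 and the eigenvector tests, the plant is controllable and observable if every $E_t$ has full row rank, every $H_tR_t$ has full column rank, and the $m\times m$ matrices $\widehat B(0)$ and $\widehat C(0)$ are nonsingular. Each of these conditions can be satisfied separately. For the last two, take identity matrices for $E_t,R_t,H_t$ at the demand $(U,Y,m)$ and zero matrices elsewhere. The conditions are generic, so they hold together at a point where all free entries are nonzero. This constant plant is admissible. The necessity part of Theorem 1 holds at every parameter value, so again only the single-channel partition is complete.

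Parts (i) and (ii), together with Proposition 2, give $\kappa(c)=c^{(1/2+o(1))c}$. ∎

### C. Proof of Theorem 3

A hypergraph is *2-colorable* if its vertices can be assigned values in $\{0,1\}$ so that every edge contains both values. The reduction starts from the following result of Holmerin; see also [18].

**Proposition 3** [14]. *For every fixed $\delta>0$, it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs on $N$ vertices from those in which every set of at least $\delta N$ vertices contains an edge.*

**Lemma 5.** *From a 4-uniform hypergraph on $N\ge4$ vertices, one can construct in polynomial time a list of demands, all with $d=1$, on $m=2N^2(N-1)$ inputs and $m$ outputs, with the following properties.*

*(i) If the hypergraph is 2-colorable, some pairing meets all the demands.*

*(ii) Let $0<\delta<1/96$. If every set of at least $\delta N$ vertices contains an edge, then every partition meeting all the demands has a channel with at least $(1-32\delta)m$ inputs and at least $(1-32\delta)m$ outputs.*

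**Proof of Lemma 5:** (Construction) Let the vertex set be $\{1,\dots,N\}$ and the edge set be $\mathcal E$. A *cell* is an element $v=(v_1,v_2)$ of $\{1,\dots,N\}^2$. Two distinct cells are *neighbors* if they lie in the same row or column, that is, if they agree in one coordinate. For each ordered pair $(v,w)$ of neighbors, create an input $u_{vw}$ and an output $y_{vw}$. For each $v$, fix a permutation $\pi_v$ of its $2N-2$ neighbors consisting of a single cycle.

For a cell $v$ and $\alpha\in\{0,1\}^2$, define a set $\mathcal M(v,\alpha)$ of output-input pairs, with one pair for each neighbor $w$. If $v$ and $w$ agree in coordinate $i$, the output and input of this pair are

$$\begin{cases}y_{vw},&\alpha_i=0,\\ y_{wv},&\alpha_i=1,\end{cases}
\qquad\text{and}\qquad
\begin{cases}u_{vw},&\alpha_1=\alpha_2,\\ u_{v\,\pi_v(w)},&\alpha_1\ne\alpha_2.\end{cases}$$

These sets have two properties.

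**(P1)** For every $\gamma\in\{0,1\}^N$, the union over all $v$ of $\mathcal M(v,(\gamma_{v_1},\gamma_{v_2}))$ is a pairing. Cell $v$ uses each of its inputs $u_{vw}$ once. Neighbors $v$ and $w$ read the same bit at their common coordinate, so they use $y_{vw}$ and $y_{wv}$ once each.

**(P2)** For fixed $v$, the union of the four sets $\mathcal M(v,\alpha)$ is a connected graph on all the terminals $u_{vw},y_{vw},y_{wv}$. Indeed, it joins both $y_{vw}$ and $y_{wv}$ to both $u_{vw}$ and $u_{v\,\pi_v(w)}$, and $\pi_v$ is a single cycle.

A *comb* is a set of cells of the form

$$\bigcup_{a\in e}\{a\}\times f_a,\qquad e\in\mathcal E,\quad f_a\in\mathcal E\ \text{ for each }a\in e.$$

Choose a comb, a vector $\alpha$, and one pair from $\mathcal M(v,\alpha)$ for each of the 16 cells $v$ in the comb. Impose the demand $(I,J,1)$, where $I$ and $J$ are the inputs and outputs of the chosen pairs. Do this for all choices. There are at most $4|\mathcal E|^5(2N)^{16}$ demands.

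(Part (i)) Let $\gamma$ be a proper 2-coloring, and take the pairing in (P1). Given a comb and $\alpha$, choose $a\in e$ with $\gamma_a=\alpha_1$, and then $b\in f_a$ with $\gamma_b=\alpha_2$. Every pair in $\mathcal M((a,b),\alpha)$ is a channel. So every demand arising from this comb and $\alpha$ is met.

(Part (ii)) First, every set of at least $2\delta N^2$ cells contains a comb. Such a set has at least $\delta N$ rows that each contain at least $\delta N$ of its cells, since otherwise its size would be less than $2\delta N^2$. These rows contain an edge $e$, and each row $a\in e$ supplies an edge $f_a$.

Now fix a partition meeting all the demands, and put $\eta=16\delta$. Call a set of channels *light* if it contains at most $2\eta m$ inputs and at most $2\eta m$ outputs. It is claimed that every set of channels is light or has a light complement.

To prove the claim, color the terminals of the set red and all others blue. For fixed $\alpha$, consider the cells $v$ for which $\mathcal M(v,\alpha)$ has a pair with a red output and a blue input. These cells contain no comb. Otherwise some demand would have only red outputs and only blue inputs, and no channel could intersect both. So there are fewer than $2\delta N^2$ such cells. The same holds with the colors reversed.

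Call $v$ *good* if no pair in any of its four sets $\mathcal M(v,\alpha)$ has two colors. Summing over the four values of $\alpha$ and the two orders of the colors, at most $\eta N^2$ cells are not good. By (P2), all terminals $u_{vw},y_{vw},y_{wv}$ of a good cell $v$ have one color, which will be called the color of $v$. Good neighbors share an output, so they have the same color.

Let $a$ be the fraction of rows, and $b$ the fraction of columns, that contain a red good cell. A good cell is red exactly when its row is one of these rows, and also exactly when its column is one of these columns. Cells satisfying just one of these two conditions are therefore not good. Hence

$$a(1-b)\le\eta,\qquad(1-a)b\le\eta.$$

Multiplying gives $ab\cdot(1-a)(1-b)\le\eta^2$. The red good cells form a fraction at most $ab$ of all cells, and the blue good cells a fraction at most $(1-a)(1-b)$. So one color has at most $\eta N^2$ good cells. If $u_{vw}$ or $y_{vw}$ has that color, then $v$ is one of those cells or is not good. That color thus has at most $2\eta m$ inputs and at most $2\eta m$ outputs. The claim follows.

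The union of two light sets is light. Otherwise its complement would be light, giving $m\le6\eta m<m$. The set of all channels is not light, so some individual channel is not light. By the claim, its complement is light. This channel has at least $(1-2\eta)m=(1-32\delta)m$ inputs and at least that many outputs. ∎

**Proof of Theorem 3:** Choose $0<\delta<\min\{\varepsilon,1/3\}/32$, and apply Lemma 5 to an instance of Proposition 3. Add the demand $(U,Y,1)$, which every pairing meets. It remains to realize the demands, in polynomial time, within each class.

(i) Apply Theorem 1. Since every $d_t=1$, the plant has $2\tau+1$ states and no parameter appears more than twice.

(ii) In the same plant, set $\lambda_t=t$, leave the scalar $K$ to be chosen, and set every other parameter to one. Each entry of $\widehat B$ and $\widehat C$ is a nonempty sum of distinct terms $1/(s-t)$, and so has fewer than $\tau$ zeros. Each such zero is a root of (6) for at most one value of $K$. Hence there is a $K\in\{1,\dots,2m\tau\}$ for which no entry of $\widehat B$ or $\widehat C$ vanishes at a root of (6). It can be found in polynomial time by computing greatest common divisors of integer polynomials.

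If a partition meets all the demands, each expression in (7), now taken at the roots of $\psi(\mu)=K$, is a nonzero linear form in the conforming $F$. By Lemmas 1 and 2, the fixed spectrum is empty. If the partition fails demand $t$, the necessity part of Theorem 1 shows that $t>0$ is a fixed eigenvalue. So this integer plant has exactly the required complete partitions. It is admissible because the single-channel partition is complete and the demand $(U,Y,1)$ is present.

(iii) Add the further demand $(U,Y,m)$, which every pairing also meets, and apply Theorem 1 with $\bar d=m$. The number of states is still polynomial. In (5), take identity matrices for $E_t,R_t,H_t$ at this demand and zero matrices elsewhere. Then $G$ is nonsingular, so $\det G$ is not identically zero. ∎

## VI. Concluding Remarks

For admissible square plants, the number $c$ of nominal eigenvalues bounds the channel size needed for structural completeness, and the worst case is $c^{(1/2+o(1))c}$. Without a bound on $c$, two appearances per parameter make it NP-hard to distinguish complete decentralization from almost complete centralization. Both lower bounds use the block diagonal form of multi-channel feedback, and no corresponding claim is made for unrestricted feedback patterns.

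Some problems left open are: (1) to find the exact values of $\kappa(c)$ for small $c$; (2) to determine the worst-case channel size when both $c$ and the number of appearances of each parameter are bounded; (3) to determine how quickly $\varepsilon$ may decrease with $m$ in Theorem 3.
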